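\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\Aprob}{\mathcal{A}_{\mathrm{prob}}}
\newcommand{\Alot}{\mathcal{A}_{\mathrm{lot}}}
\newcommand{\eps}{\varepsilon}

\title{\Large Causal Inference from Competing Treatments\\ under Rare but Arbitrary Carryover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $k$ experimenters share $n$ subjects, most treatments are applied after those of rivals. Stoica, Nastl and Hardt (2024) asked how well each experimenter can estimate the effect its treatment would have in first position. They studied the case where each rank discounts the effect by a known factor. We allow unknown interactions of any form, assuming that one exposure changes a subject's hidden state with probability at most a known $p$. Outcomes lie in $[0,1]$, and no subject receives a treatment twice. For $k=n^{o(1)}$ and $pk/\log n\to\infty$, we prove that the minimax squared error over all designs, including adaptive and centrally planned ones, is
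\[
(1+o(1))\,\frac kn\,\bigl(1-n^{-p}\bigr).
\]
We also determine the minimax error up to universal constants for all $n$, $k$ and $p$. Selfish bidding reaches the statistical limit in crowded markets where no budget share is polynomially small. Under the original allocation rule, the even-spread profile is an approximate equilibrium that attains the limit. Under a simple lottery rule, when all budget shares are $o(p/\log n)$, every approximate equilibrium attains it.
\end{abstract}

\section{Introduction}

A population that is convenient for one experiment is usually convenient for many. Users of a platform and members of a survey panel pass through the treatments of several administrators in a row, and what they met earlier can change how they respond later. \citet{stoica2024} formulated this as a problem in both statistics and game theory. Administrators bid for positions, and each wants to estimate the effect its treatment would have in first position.

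Their analysis assumes that the effect at each rank is a known multiple of the effect at the top. A low-ranked observation is then a noisier copy of a top-ranked one. Online advertising, their running example and ours, shows how much this assumes. Most ads pass unnoticed. An ad that is noticed may end the session, sell a substitute, or create demand for the next product shown. Its consequences depend on the ad, on the user and on what else the user has noticed. An advertiser who distrusts the discount model can keep only first positions, but then $k$ advertisers split $n$ users and each has squared error of order $k/n$. This leads to the question we study:

\begin{quote}
\centering
\textit{How many experiments can one subject serve when nobody knows how the treatments interact, and does competition reach that limit?}
\end{quote}

\subsection{Our contribution}

We model a subject by a hidden state. Responses depend on the state in any way, and treatments change it in any way, with one restriction: in every state, an exposure leaves the state unchanged with probability at least $1-p$. Administrators know $p$ but never see whether a change occurred.

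Our main result is the exact asymptotic value of a subject, for outcomes in $[0,1]$. When $k=n^{o(1)}$ and $pk/\log n\to\infty$, a subject is worth
\[
\frac{1}{1-n^{-p}}
\]
first positions. A random order and an explicit weighting of ranks attain this value. No adaptive design exceeds it, even if all data are pooled. Lower ranks are therefore asymptotically useless when $p\log n\to\infty$, and they multiply the effective sample by about $1/(p\log n)$ when $p\log n\to0$. For comparison, known discount factors $1,\,1-p,\,(1-p)^2,\dots$ give a multiplier of order $1/p$. Ignorance of the interactions thus costs only a logarithm. We also find the order of the error for all $n$, $k$ and $p$, and show that the logarithm is already necessary when subjects merely drop out at different rates.

We then turn to competition, with each administrator minimizing its actual worst-case error. We consider crowded markets in which all budget shares are $n^{-o(1)}$. Under the allocation rule of \citet{stoica2024}, their even-spread profile is an approximate equilibrium and attains the statistical limit, including its constant. For markets with all shares $o(p/\log n)$, we give a lottery rule under which each administrator can secure its budget share of the optimal total precision, whatever the others do. The price of anarchy of this rule tends to one.

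\subsection{Related work}

The closest work is \citet{stoica2024}, which builds on the budget game of \citet{maehara2015}. We take from it the estimand, the bidding game, one of our two allocation rules, and the notion of sample value. It argues that a naive estimate of unknown discount factors brings no gain over using the top rank alone. It leaves open when lower ranks help without known factors, and how efficient equilibria are. We address both questions in a model that also lets the identity of earlier treatments matter.

\citet{waisman2019} study how rival experiments change the effects that advertisers measure. Work on temporal designs treats habituation \citep{basse2023}, carryover of bounded duration \citep{bojinov2023}, small perturbations of a Markov chain \citep{farias2022}, and sensitivity to carryover in within-subject studies \citep{liu2026}. In our setting carryover may be permanent, and most subjects are affected by it before their last treatment.

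Extrapolating in the amount of exposure is an established idea. \citet{cortez2022} use it for network interference of bounded polynomial degree, and \citet{temme2017} use it to remove noise from quantum computations. Our reduction to one variable is a version of the symmetrization of \citet{minsky1969}. Our analytic tools come from population recovery \citep{moitra2013,polyanskiy2017}. In particular, \citet{jana2020} use the function $\exp(-\beta\frac{1+z}{1-z})$, its dilations and its Laguerre coefficients in a different binomial inverse problem, and our bias bound follows their calculation. Here the same function supplies both the estimator and the least favorable instance, with constants that match. The use of a hardest one-dimensional subproblem follows \citet{donoho1994}.

Our lottery is related to proportional sharing, which for a single divisible unit of each good approximates Nash welfare within a factor of two \citep{branzei2017}. We compare equilibria against every adaptive experiment that a planner could run.

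\section{Games and objectives}\label{sec:setup}

There are $k$ administrators (admins) and $n$ independent subjects. Each subject has a hidden state in a countable set, with initial law $\mu$. Admin $a$ owns one treatment with two arms $T\in\{0,1\}$. Either arm occupies a position, as a placebo ad does. Giving arm $T$ of treatment $a$ to a subject in state $s$ produces an outcome $Y\in[0,1]$ and a next state $s'$. Their joint law, given the past, depends only on $(a,T,s)$.

\begin{assumption}[Rare carryover]\label{ass}
For a known $p\in(0,1]$ and all $a,T,s$, we have $\Pr(s'\ne s\mid a,T,s)\le p$.
\end{assumption}

Let $\mathcal M_p$ be the class of all such instances. The assumption holds if each ad is noticed with probability at most $p$ and unnoticed ads leave no trace. The response may then be any function of the user's type and the ordered list of noticed ads. It also holds in the cascade model \citep{craswell2008} with stopping probabilities at most $p$. For $p=1$ it imposes nothing.

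The estimand of admin $a$ is its effect in first position:
\[
\tau_a=\sum_s\mu(s)g_a(s),\qquad g_a(s)=\E[Y\mid a,1,s]-\E[Y\mid a,0,s].
\]
We number positions from zero, so a treatment in position $r$ has $r$ predecessors. We write $n_{a,r}$ for the number of subjects who receive $a$ in position $r$.

\subsection{Objective design}

A \emph{design} proceeds in steps. At each step it stops, or it picks a subject, a treatment that this subject has not received, and an arm. It may use a random seed and all earlier outcomes. It is \emph{non-adaptive} if it does not use the outcomes. Estimators may use all data and the seed. The error of admin $a$ is
\[
R_a=\sup_{M\in\mathcal M_p}\E_M(\widehat\tau_a-\tau_a)^2,
\]
and its \emph{precision} is $1/R_a$. Let $R^*$ be the infimum of $\max_aR_a$ over designs and estimators. Let $R^*_{\rm na}$ be the infimum over non-adaptive designs.

\paragraph{The game.} Admin $a$ has a budget $B_a>0$. Put $B=\sum_aB_a$ and $\beta_a=B_a/B$. A strategy consists of bids $x_{ai}\ge0$ with $\sum_ix_{ai}\le B_a$, an arm for each subject, and an estimator. Bids and arms may be randomized, independently across admins, and are fixed before any subject is treated. An allocation rule turns the bids on each subject into an ordered list of treatments, independently across subjects. Bids are revealed afterwards. Every strategy profile is thus a non-adaptive design.

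The loss of $a$ is $R_a$. A profile is an \emph{$\epsilon$-equilibrium} if no admin can divide its loss by more than $1+\epsilon$ by deviating alone.

\subsection{Main results}

In asymptotic statements $n\to\infty$, all other parameters may depend on $n$ unless declared fixed, and $o(1)$ terms are uniform over admins. Proofs are in the Appendix.

\begin{theorem}[Exact minimax error]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] Let $N=n/(pk)$. If $N\to\infty$ and $pk/\log N\to\infty$, then $R^*_{\rm na}\sim\frac kn(1-N^{-p})$.
\item[(b)] If $k=n^{o(1)}$, then uniformly over all designs and estimators,
\begin{equation}\label{eq:capacity}
\sum_{a=1}^k\frac1{R_a}\le(1+o(1))\,\frac{n}{1-n^{-p}}.
\end{equation}
If also $pk/\log n\to\infty$, then $R^*\sim\frac kn(1-n^{-p})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[All parameter ranges]\label{thm:all}
Put $\Lambda=pk$ and
\[
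L=\log\Bigl(e+\frac n{1+\Lambda}\Bigr),\qquad D=\frac{L}{\log(e+L/\Lambda)},\qquad \kappa=\min\{k,\ 1+\Lambda L+D^2\}.
\]
There are universal constants $c,C>0$ such that for all $n,k\ge1$ and $p\in(0,1]$,
\[
c\min\{1,\kappa/n\}\le R^*\le R^*_{\rm na}\le C\min\{1,\kappa/n\}.
\]
\end{theorem}

Dividing the total precision in \eqref{eq:capacity} in proportion to budgets gives the benchmark errors
\[
R_a^\circ=\frac{1-n^{-p}}{n\beta_a}.
\]
For $k=n^{o(1)}$, no design improves on all of them by a constant factor. The next two theorems show that competition attains them. They assume $\min_a\beta_a=n^{-o(1)}$, which implies $k=n^{o(1)}$. The allocation rules are defined in Section~\ref{sec:game}.

\begin{theorem}[The original rule]\label{thm:prob}
Consider the rule $\Aprob$ with a fixed relevance parameter and integer budgets $B_a\le n$. Suppose that $\min_a\beta_a=n^{-o(1)}$ and that the average load $\ell=B/n$ satisfies $p\ell/\log n\to\infty$. Then every even-spread bid profile, with fair-coin arms and suitable estimators, is an $o(1)$-equilibrium in which $R_a\sim R_a^\circ$ for all $a$.
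\end{theorem}

\begin{theorem}[The lottery rule]\label{thm:lot}
Consider the rule $\Alot$ with $m$ seats. Suppose that $\min_a\beta_a=n^{-o(1)}$, $pm/\log n\to\infty$ and $m\max_a\beta_a\to0$.
\begin{enumerate}
\item[(a)] Bidding $B_a/n$ on every subject, with fair-coin arms and a suitable estimator, guarantees $R_a\le(1+o(1))R_a^\circ$ against all strategies of the others.
\item[(b)] These strategies form an $o(1)$-equilibrium.
\item[(c)] Every $o(1)$-equilibrium has $R_a\le(1+o(1))R_a^\circ$ for all $a$. If $R_a'$ are the errors of any other design, adaptive or not, then $\prod_a(R_a/R_a')^{\beta_a}\le1+o(1)$.
\end{enumerate}
\end{theorem}

A suitable $m$ exists whenever $\max_a\beta_a=o(p/\log n)$. Part (c) says that the price of anarchy for the budget-weighted Nash welfare of the precisions tends to one.

\medskip\noindent\emph{Proof sketch for Theorem~\ref{thm:sharp}.}
Under a random order, the mean effect in position $r$ is a binomial average of an unknown bounded sequence whose first term is $\tau_a$. We recover that term by weighting positions with the Laguerre coefficients of the indicator of $[0,p\log N]$. Their squared norm is $1-N^{-p}$, which gives the variance. After normalization, the same coefficients are the discount factors of an instance in $\mathcal M_p$, as long as the effect is at most $N^{-1/2}$. Their sample value gives the matching lower bound.

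\section{A causal inference analysis of rare carryover}\label{sec:causal}

For an exposure with arm $T$ and outcome $Y$, put $Z=(2T-1)(2Y-1)$. Then $|Z|\le1$. If $T$ is a fair coin, the mean of $Z$ in state $s$ is $g_a(s)$. Throughout, $J_r$ is a binomial variable with parameters $r$ and $p$.

\begin{definition}
Subject $i$ is \emph{$m$-shuffled} for $a$ if two conditions hold. First, $a$ receives each position $r<m$ with some probability $e_{ir}>0$. Second, there is an exchangeable sequence $(b_1,\dots,b_{m-1})$ of rivals such that, for each $r<m$, the ordered predecessors of $a$ given position $r$ have the law of $(b_1,\dots,b_r)$.
\end{definition}

For example, a uniformly random order of all treatments is $k$-shuffled with $e_{ir}=1/k$.

\paragraph{Estimator.} For a set $I$ of $m$-shuffled subjects and weights $w=(w_0,\dots,w_{m-1})$, define
\begin{equation}\label{eq:est}
\widehat\tau_a=\frac1{|I|}\sum_{i\in I}\sum_{r<m}\frac{w_r}{e_{ir}}\,\Ind\{a\text{ has position }r\text{ on }i\}\,Z_{ai}.
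\end{equation}
It does not use the rivals' arms or outcomes. Write $\|w\|$ for the Euclidean norm, and $\|f\|_1$ for the sum of the absolute Taylor coefficients of $f(z)$ at zero. Put
\[
\bias(w)=\Bigl\|1-\sum_{r<m}w_r(1-p+pz)^r\Bigr\|_1 .
\]

\begin{lemma}\label{lem:shuffle}
Fix the rivals' arms. Suppose that orders are drawn independently across subjects and without using outcomes, and that the arms of $a$ are fair coins independent of everything else. Then on every instance in $\mathcal M_p$, the estimator \eqref{eq:est} satisfies
\[
\E(\widehat\tau_a-\tau_a)^2\le\frac1{|I|^2}\sum_{i\in I}\sum_{r<m}\frac{w_r^2}{e_{ir}}+\bias(w)^2 .
\]
\end{lemma}

When rivals randomize their bids or arms, we apply the lemma conditionally on them. To choose the weights, let $\Lag_r$ be the Laguerre polynomials and put
\[
c_r(\xi)=\int_0^\xi e^{-y}\Lag_r(y)\,dy .
\]

\begin{proposition}\label{prop:weights}
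Let $\eps\in(0,1]$, $\lambda>0$ and $m\ge2\lambda/(\eps p)$. The weights $w_r=(1+\eps p)^{-r}c_r((1+\eps)p\lambda)$, for $r<m$, satisfy
\[
\|w\|^2\le1-e^{-(1+\eps)p\lambda}\qquad\text{and}\qquad\bias(w)^2\le7e^{-\lambda}/\eps .
\]
\end{proposition}

The variance grows at most linearly in $\lambda$ while the bias falls exponentially. This is the source of the logarithm in our results.

\subsection{An optimality argument}

\begin{definition}\label{def:amp}
A sequence $\alpha=(\alpha_0,\dots,\alpha_{k-1})$ with $\alpha_0=1$ is \emph{realizable with amplitude $\Gamma$} if $\alpha_r=\E h(X_r)$, where $|h|\le\Gamma$ and $(X_r)$ is a time-homogeneous Markov chain on a countable set that stays in every state with probability at least $1-p$.
\end{definition}

For instance, $\alpha_r=\E G_{J_r}$ is realizable if $G_0=1$ and $|G_j|\le\Gamma$: take a counter that increases with probability $p$. Following \citet{stoica2024}, call $S_a=\sum_rn_{a,r}\alpha_r^2$ the \emph{sample value} of $a$. Each position of each subject is used at most once, so
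\begin{equation}\label{eq:supply}
\sum_aS_a\le n\|\alpha\|^2 .
\end{equation}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha$ be realizable with amplitude $\Gamma$, and let $\eta\in(0,1)$. For all estimators:
\begin{enumerate}
\item[(i)] every non-adaptive design has $1/R_a\le(1-\eta)^{-2}\,\E S_a+\pi^2\Gamma^2/\eta^2$ for each $a$;
\item[(ii)] every design has $\sum_a1/R_a\le(1-\eta)^{-2}\,n\|\alpha\|^2+\pi^2k^3\Gamma^2/\eta^2$;
\item[(iii)] every design has $\sum_a1/R_a\le16n\|\alpha\|^2+32k\Gamma^2$.
\end{enumerate}
\end{theorem}

An adaptive planner might learn a subject's state from the outcomes of other treatments. Our hard instances limit this by making each subject sensitive to only one treatment.

\begin{proposition}\label{prop:profile}
For $\lambda>0$, the sequence $\alpha_r=c_r(p\lambda)/c_0(p\lambda)$ is realizable with amplitude $e^{\lambda/2}$, and $\|\alpha\|^2\le1/(1-e^{-p\lambda})$.
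\end{proposition}

\subsection{Unknown discount factors}

The loss relative to known discounts already appears in a simple subclass. In a \emph{drop-out instance}, each subject has a fixed hidden type. After each exposure it drops out with a probability $q\le p$ that depends only on its type. Effects depend only on the treatment and the type until then, and are zero afterwards. Each subject thus follows the discount model with factors $(1-q)^r$.

\begin{proposition}\label{prop:dropout}
In the notation of Theorem~\ref{thm:all}, the minimax error over drop-out instances, with all designs allowed, is at least $c\min\{1,\ k/n,\ \Lambda L/n\}$ for a universal $c>0$. For $\Lambda\ge L$ this is the order of $R^*$.
\end{proposition}

\section{Nash equilibria for the estimation error game}\label{sec:game}

\paragraph{Allocation rule $\Aprob$.} This is the rule of \citet{stoica2024}. Bids are integers, and $\gamma\in(0,1]$ is the relevance parameter. Each subject has $k$ rounds. In a round, the unplaced admins try in uniformly random order, and an admin with bid $x$ succeeds with probability $1-(1-\gamma)^x$. The first to succeed is placed next. If nobody succeeds, the round shows nothing and leaves the subject unchanged.

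A bid profile is \emph{even-spread} if all bids are $0$ or $1$, all budgets are spent, and the numbers of bidders on any two subjects differ by at most one. These are the profiles that \citet{stoica2024} identify for their sample value game. For $B_a\le n$, dealing out the bids cyclically produces one.

\begin{lemma}\label{lem:prob}
Suppose that $j-1$ rivals of $a$ bid one unit on subject $i$ and the other rivals bid zero.
\begin{enumerate}
\item[(a)] If $a$ bids one unit and $m\le j/2$, the subject is $m$-shuffled for $a$, with $e_{ir}\ge(1-m(1-\gamma)^{j/2})/j$.
\item[(b)] If $a$ bids $x$, it receives any given position with probability at most $x/j$.
\end{enumerate}
\end{lemma}

\paragraph{Allocation rule $\Alot$.} Bids are real, and each subject has $m\le k$ seats. Let $W_i=\sum_ax_{ai}$. Start from the numbers $\min\{1,mx_{ai}/W_i\}$, read as zero if $W_i=0$. If their sum is below $m$, raise them by any fixed rule to numbers at most one that sum to $m$. Call the result $\pi_{ai}$. Draw exactly $m$ admins with these inclusion probabilities and show them in uniformly random order. The others are not shown.

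The draw can be made by systematic sampling \citep{madow1949}. Partition $[0,m)$ into half-open intervals of lengths $\pi_{ai}$, and seat the admins whose intervals meet $U+\mathbb Z$, with $U$ uniform on $[0,1)$. Bids determine who is seated but have no influence on the order, so rivals cannot destroy the exchangeability that the estimator needs.

\begin{lemma}\label{lem:lot}\leavevmode
\begin{enumerate}
\item[(a)] If $a$ bids $B_a/n$ everywhere, then for all rival bids every subject is $m$-shuffled for $a$, and $\frac1n\sum_i1/e_{ir}\le m+1/\beta_a$ for each $r<m$.
\item[(b)] If each rival $b$ bids $B_b/n$ everywhere and all budget shares are at most $1/(2m)$, then every strategy of $a$ has $\E n_{a,r}\le n\beta_a/(1-\beta_a)$ for all $r$.
\end{enumerate}
\end{lemma}

In each lemma, part (a) bounds the error of the proposed strategy and part (b) limits the gain from a deviation.

\section{Discussion and future directions}

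Assumption~\ref{ass} must hold in every state. A bound on average over subjects is not enough. To see this, let a $p$ fraction of subjects start with $h=1/p$ and move at once to a state with $h=0$, while all other states have $h=0$ and never change. Then $\alpha=(1,0,\dots,0)$ and $\Gamma=1/p$. The proof of Theorem~\ref{thm:lower}(iii) applies to any class containing the resulting instances, and gives $\max_aR_a\ge k/(48n)$ whenever $n\ge k/p^2$. For $p<1$, our model also excludes fatigue that advances with certainty at every exposure, so it does not contain every model with known discounts.

Several questions remain. Our estimators need an upper bound on $p$, and we have not determined the cost of adapting to it. For adaptive designs with $k$ polynomial in $n$, we have the order of the error but not its constant. Our equilibria are approximate, and for $\Aprob$ we have not excluded inefficient ones. Finally, treatments may disturb subjects at different rates, and an efficient platform would presumably charge more for the more disruptive ones.

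\begin{thebibliography}{99}\small

\bibitem[Basse et~al.(2023)]{basse2023}
G.~Basse, Y.~Ding and P.~Toulis. Minimax designs for causal effects in temporal experiments with treatment habituation. \emph{Biometrika}, 2023. arXiv:1908.03531.

\bibitem[Bojinov et~al.(2023)]{bojinov2023}
I.~Bojinov, D.~Simchi-Levi and J.~Zhao. Design and analysis of switchback experiments. \emph{Management Science}, 2023. arXiv:2009.00148.

\bibitem[Br\^anzei et~al.(2017)]{branzei2017}
S.~Br\^anzei, V.~Gkatzelis and R.~Mehta. Nash social welfare approximation for strategic agents. \emph{EC}, 2017. arXiv:1607.01569.

\bibitem[Cortez et~al.(2022)]{cortez2022}
M.~Cortez, M.~Eichhorn and C.~L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. \emph{NeurIPS}, 2022. arXiv:2205.14552.

\bibitem[Craswell et~al.(2008)]{craswell2008}
N.~Craswell, O.~Zoeter, M.~Taylor and B.~Ramsey. An experimental comparison of click position-bias models. \emph{WSDM}, 2008.

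\bibitem[Donoho(1994)]{donoho1994}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 1994.

\bibitem[Farias et~al.(2022)]{farias2022}
V.~Farias, A.~Li, T.~Peng and A.~Zheng. Markovian interference in experiments. \emph{NeurIPS}, 2022.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.

\bibitem[Jana et~al.(2020)]{jana2020}
S.~Jana, Y.~Polyanskiy and Y.~Wu. Extrapolating the profile of a finite population. \emph{COLT}, 2020. arXiv:2005.10561.

\bibitem[Koekoek et~al.(2010)]{koekoek2010}
R.~Koekoek, P.~A. Lesky and R.~F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem[Liu and Zhang(2026)]{liu2026}
S.~Liu and J.~L. Zhang. Analyzing within-subject experiments: identification, testing, and sensitivity. arXiv:2608.26606, 2026.

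\bibitem[Madow(1949)]{madow1949}
W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 1949.

\bibitem[Maehara et~al.(2015)]{maehara2015}
T.~Maehara, A.~Yabe and K.~Kawarabayashi. Budget allocation problem with multiple advertisers: a game theoretic view. \emph{ICML}, 2015.

\bibitem[Minsky and Papert(1969)]{minsky1969}
M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem[Moitra and Saks(2013)]{moitra2013}
A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.

\bibitem[Polyanskiy et~al.(2017)]{polyanskiy2017}
Y.~Polyanskiy, A.~T. Suresh and Y.~Wu. Sample complexity of population recovery. \emph{COLT}, 2017. arXiv:1702.05574.

\bibitem[Stoica et~al.(2024)]{stoica2024}
A.-A. Stoica, V.~Y. Nastl and M.~Hardt. Causal inference from competing treatments. \emph{ICML}, 2024. arXiv:2406.03422.

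\bibitem[Szeg\H{o}(1975)]{szego1975}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem[Temme et~al.(2017)]{temme2017}
K.~Temme, S.~Bravyi and J.~M. Gambetta. Error mitigation for short-depth quantum circuits. \emph{Physical Review Letters}, 2017.

\bibitem[Waisman et~al.(2019)]{waisman2019}
C.~Waisman, N.~S. Sahni, H.~S. Nair and X.~Lin. Parallel experimentation and competitive interference on online advertising platforms. arXiv:1903.11198, 2019.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:causal} results}

\begin{proof}[Proof of Lemma~\ref{lem:shuffle}]
Fix a subject $i$. Let $K_b$ be the state transition matrix of rival $b$, in the arm that $b$ chose for $i$. By Assumption~\ref{ass}, $K_b=(1-p)\mathrm{Id}+pH_b$ for a stochastic matrix $H_b$. Given position $r$, the mean of $Z_{ai}$ is
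\[
\E[\mu K_{b_1}\cdots K_{b_r}g_a]
=\sum_{j=0}^rp^j(1-p)^{r-j}\sum_{1\le l_1<\dots<l_j\le r}\E[\mu H_{b_{l_1}}\cdots H_{b_{l_j}}g_a].
\]
By exchangeability, each inner term equals $G_j:=\E[\mu H_{b_1}\cdots H_{b_j}g_a]$. The matrices need not commute. So the mean is $\E G_{J_r}$, where $G_0=\tau_a$ and $|G_j|\le1$.

The term of subject $i$ in \eqref{eq:est} therefore has mean $\sum_jG_j\sum_rw_r\Pr(J_r=j)$. Since $\Pr(J_r=j)$ is the coefficient of $z^j$ in $(1-p+pz)^r$, this mean is within $\bias(w)$ of $\tau_a$. The second moment of the term is at most $\sum_rw_r^2/e_{ir}$. The terms are independent, and the claim follows.
\end{proof}

\paragraph{Laguerre polynomials.} The polynomials $\Lag_r(y)=\sum_{l\le r}\binom rl(-y)^l/l!$ are orthonormal for the weight $e^{-y}$ on $[0,\infty)$. They satisfy $|\Lag_r(y)|\le e^{y/2}$ for $y\ge0$, and $\sum_r\Lag_r(y)u^r=(1-u)^{-1}e^{-yu/(1-u)}$ for $|u|<1$ \citep[Section 5.1 and (7.21.3)]{szego1975}. Integrating the generating function, and applying Bessel's inequality to the indicator of $[0,\xi]$, gives
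\begin{equation}\label{eq:lag}
\sum_{r\ge0}c_r(\xi)u^r=1-e^{-\xi/(1-u)},\qquad
\sum_{r\ge0}c_r(\xi)^2\le1-e^{-\xi}=c_0(\xi).
\end{equation}
Since $\E\binom{J_r}{l}=\binom rlp^l$, we also have the classical multiplication formula
\begin{equation}\label{eq:thin}
\E\,\Lag_{J_r}(y)=\Lag_r(py).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Put $\xi=(1+\eps)p\lambda$ and $\rho=1/(1+\eps p)$. The bound on $\|w\|$ follows from \eqref{eq:lag}.

For the bias, first keep all $r\ge0$. We have $1-\rho(1-p+pz)=\rho p(1+\eps-z)$, so for $|z|\le1$,
\[
f(z):=1-\sum_{r\ge0}\rho^rc_r(\xi)(1-p+pz)^r=\exp\Bigl(-\frac{\lambda/\rho}{1-z/(1+\eps)}\Bigr).
\]
The right side is analytic for $|z|<1+\eps$. It is bounded there by $e^{-\lambda/2}$, because $\operatorname{Re}\frac1{1-\zeta}\ge\frac12$ for $|\zeta|<1$. By Parseval's identity, its Taylor coefficients satisfy $\sum_j|f_j|^2(1+\eps)^{2j}\le e^{-\lambda}$. Cauchy--Schwarz gives
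\[
\|f\|_1^2\le\frac{e^{-\lambda}}{1-(1+\eps)^{-2}}\le\frac{2e^{-\lambda}}\eps .
\]
Since $\|(1-p+pz)^r\|_1=1$, dropping the terms $r\ge m$ changes the norm by at most $\sum_{r\ge m}\rho^r|c_r(\xi)|$. We have $\xi\le2p\lambda$, $1-\rho^2\ge\eps p/2$ and $\rho^{2m}\le e^{-\eps pm}\le e^{-2\lambda}$. Hence
\[
\Bigl(\sum_{r\ge m}\rho^r|c_r(\xi)|\Bigr)^2\le\frac{\xi\rho^{2m}}{1-\rho^2}\le\frac{4\lambda e^{-2\lambda}}\eps\le\frac4e\cdot\frac{e^{-\lambda}}\eps .
\]
Finally, $(\sqrt2+2/\sqrt e)^2<7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Put $\xi=p\lambda$ and $G_j=c_0(\xi)^{-1}\int_0^\xi e^{-y}\Lag_j(y/p)\,dy$. This is an average of values of $\Lag_j$ on $[0,\lambda]$, so $|G_j|\le e^{\lambda/2}$. By \eqref{eq:thin}, $\E G_{J_r}=\alpha_r$. The norm bound follows from \eqref{eq:lag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instances.} Let $(X_r)$ and $h$ realize $\alpha$. Fix a nonempty set $A$ of admins and put $\delta=\eta/(|A|\Gamma)$. Let $\theta\in[-\delta,\delta]^A$, and set $\theta_b=0$ for $b\notin A$.

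A subject's state is $(U,X)$. The label $U$ is uniform on $A$, independent of $X$, and never changes. The component $X$ takes one step of the chain after every exposure, independently of the outcome given the current state. Outcomes are binary. In either arm of treatment $a$, their law is chosen so that $Z\in\{\pm1\}$ has mean
\[
|A|\,\theta_a\,h(X)\,\Ind\{U=a\}\in[-\eta,\eta].
\]
This instance lies in $\mathcal M_p$ and has $\tau_a=\theta_a$.

\emph{Step 2: the likelihood.} Suppose that a subject receives the distinct treatments $a_0,\dots,a_{t-1}$. At most one of them equals $U$, so the probability of the values $z_0,\dots,z_{t-1}$ is
\[
\E\prod_{r<t}\frac{1+|A|\theta_{a_r}h(X_r)\Ind\{U=a_r\}z_r}2=2^{-t}F,
\qquad F=1+\sum_{r<t}\theta_{a_r}\alpha_rz_r .
\]
Here $F\ge1-\eta$, because $|\alpha_r|\le\Gamma$. Subjects are independent, and the design's choices are functions of the seed and earlier outcomes. The likelihood of all data is therefore $\prod_iF_i$ times a factor that does not depend on $\theta$.

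\emph{Step 3: Fisher information.} For $a\in A$, the score of $\theta_a$ is $\sum_iV_i$, where $V_i=\partial_{\theta_a}\log F_i$. We have $V_i=\alpha_rZ_{ai}/F_i$ if subject $i$ received $a$ in position $r$, and $V_i=0$ if it did not receive $a$.

Compute each $V_i$ after every step of the design. A step changes only the $V_i$ of the treated subject. The change is the score of the conditional law of the new outcome, so it has conditional mean zero. The $V_i$ are thus martingales that start at zero and never move at the same step, and so they are orthogonal. The Fisher information for $\theta_a$ is
\[
\sum_i\E_\theta V_i^2\le(1-\eta)^{-2}\,\E_\theta S_a .
\]

\emph{Step 4: parts (i) and (ii).} Give the coordinates of $\theta$ independent priors with density $\delta^{-1}\cos^2(\pi\theta_a/(2\delta))$. This density vanishes at $\pm\delta$ and has Fisher information $\pi^2/\delta^2$. The van Trees inequality \citep{gill1995} says that the Bayes squared error is at least the reciprocal of the prior information plus the average information in the data. Its regularity conditions hold here: given the seed, there are finitely many possible data sets, and their probabilities are positive polynomials in $\theta$.

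Apply the inequality to $\theta_a$ given the other coordinates, and then apply Jensen's inequality. This gives
\[
\frac1{R_a}\le\frac{\overline\E S_a}{(1-\eta)^2}+\frac{\pi^2|A|^2\Gamma^2}{\eta^2},
\]
where $\overline\E$ also averages over the prior. For (i), take $A=\{a\}$ and note that the law of $S_a$ does not depend on $\theta$. For (ii), let $A$ contain all admins, sum over $a$, and use \eqref{eq:supply}.

\emph{Step 5: part (iii).} Take $A=\{a\}$ and $\eta=1/2$. The law $P_0$ of the data at $\theta=0$ is the same for every $a$. Under it, each new $Z$ is a fair sign given the past. For $|\theta|\le1/(2\Gamma)$ it follows that
\[
\mathrm{KL}(P_0\|P_\theta)=-\tfrac12\sum_r\E_0[n_{a,r}]\log(1-\theta^2\alpha_r^2)\le\theta^2\,\E_0S_a .
\]
Choose $\theta^2=1/(2\E_0S_a+4\Gamma^2)$. By Pinsker's inequality, $\int\min(dP_0,dP_\theta)\ge1/2$. Since $\widehat\tau_a^2+(\widehat\tau_a-\theta)^2\ge\theta^2/2$, the two risks sum to at least $\theta^2/4$. Thus $1/R_a\le8/\theta^2=16\E_0S_a+32\Gamma^2$. Sum over $a$ and use \eqref{eq:supply}.
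\end{proof}

The next proof and that of Theorem~\ref{thm:all} use the following bound, in the notation of that theorem:
\begin{equation}\label{eq:amp}
e^{L/2}\le C\max\{1,n/\kappa\}.
\end{equation}
It is clear for $L<2$. For $L\ge2$, use $D\le L$ to get $\kappa\le2(1+\Lambda)L^2$. Then $n/\kappa\ge(e^L-e)/(2L^2)\ge ce^{L/2}$. Here and below, $c$ and $C$ denote positive universal constants.

\begin{proof}[Proof of Proposition~\ref{prop:dropout}]
Put $d=\lceil L/9\rceil$. For $1\le j\le d$, let $q_j=pj/(2d)$ and $u_j=1-q_j$. Consider the Blaschke product
\[
\Phi(u)=\prod_{j=1}^d\frac{u_j-u}{1-u_ju}.
\]
The function $1-\Phi(0)\Phi(u)$ vanishes at infinity and has simple poles, so it equals $\sum_j\omega_j/(1-u_ju)$ for real $\omega_j$. Its Taylor coefficients are $v_r=\sum_j\omega_ju_j^r$. Since $|\Phi|=1$ on the unit circle, Parseval's identity gives
\[
\sum_{r\ge0}v_r^2=1-\Phi(0)^2=v_0\ge1-e^{-p(d+1)/2}\ge p/2 .
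\]
Computing the residues gives
\[
|\omega_j|=\frac{\Phi(0)}{u_j}(1-u_j^2)\prod_{l\ne j}\frac{1-u_ju_l}{|u_j-u_l|}
\le2q_j\prod_{l\ne j}\frac{j+l}{|j-l|}=q_j\binom dj\binom{d+j}j .
\]
Hence $\Gamma:=\sum_j|\omega_j|/v_0\le8^d\le8e^{L/4}$.

Give a subject type $j$ with probability proportional to $|\omega_j|$, and let type $j$ drop out with probability $q_j$ per exposure. Let $h=\Gamma\operatorname{sign}(\omega_j)$ before drop-out and $h=0$ afterwards. This realizes $\alpha_r=v_r/v_0$, and
\[
k/\|\alpha\|^2\ge k(1-e^{-pL/18})\ge c\min\{k,\Lambda L\}.
\]
The instances built from this chain in Step 5 above are drop-out instances. So Theorem~\ref{thm:lower}(iii) holds for the subclass. Together with \eqref{eq:amp} and $\kappa\ge\min\{k,\Lambda L\}$, it gives the lower bound. If $\Lambda\ge L$, then $1+D^2\le2\Lambda L$, so the bound matches Theorem~\ref{thm:all}.
\end{proof}

\subsection{Proofs for the minimax results of Section~\ref{sec:setup}}

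All upper bounds in this subsection use a uniformly random order of the $k$ treatments and fair-coin arms. By Lemma~\ref{lem:shuffle}, for every $w\in\mathbb R^k$,
\begin{equation}\label{eq:risk}
R^*\le R^*_{\rm na}\le\frac kn\|w\|^2+\bias(w)^2 .
\end{equation}
Put $\varphi(\lambda)=1-e^{-p\lambda}$. Concavity and monotonicity give, for $t>0$ and $\lambda\ge1$,
\begin{equation}\label{eq:phi}
\min\{t,1\}\,\varphi(\lambda)\le\varphi(t\lambda)\le\max\{t,1\}\,\varphi(\lambda),
\qquad p/2\le\varphi(\lambda)\le p\lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $\bar R=k\varphi(\log N)/n$. By \eqref{eq:phi}, $1/(2N)\le\bar R\le(\log N)/N$ for large $n$. Fix $\eps\in(0,1)$.

For large $n$, Proposition~\ref{prop:weights} applies with $m=k$ and $\lambda=(1+\eps)\log N$. Then \eqref{eq:risk} gives
\[
R^*_{\rm na}\le(1+\eps)^2\bar R+7N^{-1-\eps}/\eps=\bigl((1+\eps)^2+o(1)\bigr)\bar R .
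\]
For the converse, use Proposition~\ref{prop:profile} with $\lambda=(1-\eps)\log N$. Average Theorem~\ref{thm:lower}(i) over $a$, with $\eta=\eps$, and use \eqref{eq:supply}:
\[
\frac1{\max_aR_a}\le\frac1{(1-\eps)^3\bar R}+\frac{\pi^2N^{1-\eps}}{\eps^2}=\frac{(1-\eps)^{-3}+o(1)}{\bar R}.
\]
Since $\eps$ is arbitrary, (a) follows.

(b) Use Proposition~\ref{prop:profile} with $\lambda=(1-\eps)\log n$, and Theorem~\ref{thm:lower}(ii) with $\eta=\eps$:
\[
\sum_a\frac1{R_a}\le\frac n{(1-\eps)^3\varphi(\log n)}+\frac{\pi^2k^3n^{1-\eps}}{\eps^2}.
\]
For $k=n^{o(1)}$ the last term is $o(n)$. This proves \eqref{eq:capacity} and the lower bound on $R^*$. If also $pk/\log n\to\infty$, then eventually $1\le pk\le k$, so $\log N\sim\log n$. Part (a) and \eqref{eq:phi} give the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $t=e+L/\Lambda$, so that $t^D=e^L$. Note that $L\ge1$ and $e^{-L}\le(1+\Lambda)/n$.

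We use the discrete Chebyshev polynomials, which are the Hahn polynomials with both parameters zero \citep[Section 9.5]{koekoek2010}:
\[
Q_l(r)=\sum_{j=0}^l(-1)^j\binom lj\binom{l+j}j\binom rj\Big/\binom{k-1}j,\qquad 0\le l<k .
\]
They are orthogonal for counting measure on $\{0,\dots,k-1\}$, they have $Q_l(0)=1$, and
\[
\nu_l:=\|Q_l\|^{-2}=\frac{2l+1}k\prod_{i=1}^l\frac{k-i}{k+i}.
\]
For $d<k$ put $w^{(d)}_r=\sum_{l\le d}\nu_lQ_l(r)$. Then $\sum_rw^{(d)}_rP(r)=P(0)$ for every polynomial $P$ of degree at most $d$. Also,
\begin{equation}\label{eq:gram}
\Bigl(1-\frac{d(d+1)}k\Bigr)\frac{(d+1)^2}k\le\|w^{(d)}\|^2=w^{(d)}_0=\sum_{l\le d}\nu_l\le\frac{(d+1)^2}k .
\end{equation}

\emph{Step 1: upper bound.} The zero estimator has error at most one. The weights $(1,0,\dots,0)$ have no bias and give error at most $k/n$. It remains to obtain $C(1+\Lambda L+D^2)/n$.

If $\Lambda\ge2L$, use Proposition~\ref{prop:weights} with $\eps=1$, $\lambda=L$ and $m=k$. The error is at most $(2\Lambda L+7+7\Lambda)/n$.

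If $\Lambda<2L$, put $d=\lceil14D\rceil$. When $d\ge k$, the bound $k/n$ suffices. Otherwise use $w^{(d)}$, and expand
\[
(1-p+pz)^r=\sum_j\binom rjp^j(z-1)^j .
\]
Summed against $w^{(d)}$, the terms with $j\le d$ give exactly $1$. For each $r<k$, the other terms have $\|\cdot\|_1$ at most
\[
\sum_{j>d}\frac{(2\Lambda)^j}{j!}\le t^{-d}e^{2\Lambda t}\le e^{-14L+(4e+2)L}\le e^{-L}.
\]
By \eqref{eq:gram} and Cauchy--Schwarz, $\sum_r|w^{(d)}_r|\le d+1$. So $\bias(w^{(d)})\le(d+1)e^{-L}$. Since $e^{-2L}\le e^{-L}(1+2L)/n\le2/n$, the error is at most $3(d+1)^2/n\le C(1+D^2)/n$.

\emph{Step 2: lower bound.} By Theorem~\ref{thm:lower}(iii),
\[
1/R^*\le16n\|\alpha\|^2/k+32\Gamma^2 .
\]
In view of \eqref{eq:amp}, it suffices to find $\alpha$ with amplitude $e^{L/4}$ and $k/\|\alpha\|^2\ge c\kappa$. We take the better of two sequences.

The first comes from Proposition~\ref{prop:profile} with $\lambda=L/2$. It has $k/\|\alpha\|^2\ge\min\{k,\Lambda L\}/4$.

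For the second, put $d=\lfloor\min\{D/8,\sqrt k/2\}\rfloor$, $P(r)=w^{(d)}_r/w^{(d)}_0$ and $\alpha_r=(1-p)^rP(r)$. Since $d(d+1)\le k/2$, \eqref{eq:gram} gives
\[
k/\|\alpha\|^2\ge(d+1)^2/2\ge c\min\{k,1+D^2\}.
\]
To bound its amplitude, write $P(r)=\sum_{j\le d}f_j\binom rj$. The polynomial $P$ is a convex combination of $Q_0,\dots,Q_d$. For $j\le l\le d$ we have $\binom lj\binom{l+j}j\le(2d^2)^j/j!^2$ and $\binom{k-1}j\ge(k/2)^j/j!$. Hence $|f_j|\le(4d^2/k)^j/j!$.

Set $G_j=f_j((1-p)/p)^j$ for $j\le d$, and $G_j=0$ otherwise. Then $\E G_{J_r}=\alpha_r$. Since $4d\le L$ and $t\ge e$,
\[
|G_j|\le\Bigl(\frac{4d}\Lambda\Bigr)^j\frac{d^j}{j!}\le t^de^d\le t^{2d}\le e^{L/4}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:game} results and the equilibrium theorems}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
(a) Let $X$ be the number of bidders placed. By symmetry, given $X$, the placed bidders form a uniformly random ordered $X$-tuple of the $j$ bidders. So $e_{ir}=\Pr(X>r)/j>0$ for $r<m$. Given position $r$, the predecessors of $a$ are a uniformly random ordered $r$-tuple of the other bidders. Thus the subject is $m$-shuffled. At least $j/2$ bidders try in each of the first $m$ rounds, so $\Pr(X<m)\le m(1-\gamma)^{j/2}$.

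(b) The case $x=0$ is trivial, so let $x\ge1$. Continue the rounds until all bidders are placed. This can only increase the probability that $a$ receives a given position.

Suppose that $a$ and $l-1$ rival bidders are unplaced. Let $v$ be the probability that a given bidder wins a round among $l$ unit bidders. With bid $x$, admin $a$ wins the round with probability $v(1-(1-\gamma)^x)/\gamma\in[v,xv]$. Each rival wins with probability at most $v$, and somebody wins with probability at least $lv$. So $a$ is the next to be placed with probability between $1/l$ and $x/l$. The probability of position $r<j$ is therefore at most
\[
\frac x{j-r}\prod_{l=j-r+1}^{j}\Bigl(1-\frac1l\Bigr)=\frac xj.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lot}]
(a) Given that $a$ is seated, its position is uniform and independent of the ordered list of the other seated admins. That list is exchangeable. So the subject is $m$-shuffled with $e_{ir}=\pi_{ai}/m$, and
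\[
1/e_{ir}\le\max\{m,\ nW_i/B_a\}\le m+nW_i/B_a .
\]
Average over $i$ and use $\sum_iW_i\le B$.

(b) We have $W_i\ge(B-B_a)/n$, so $mx_{bi}/W_i\le m\beta_b/(1-\beta_a)\le1$ for every rival $b$. If also $mx_{ai}/W_i\le1$, the starting numbers sum to $m$ and $\pi_{ai}=mx_{ai}/W_i$. Otherwise $\pi_{ai}=1\le mx_{ai}/W_i$. In both cases $a$ receives a given position with probability at most $x_{ai}/W_i\le nx_{ai}/(B-B_a)$. Sum over $i$ and average over the bids of $a$.
\end{proof}

Both equilibrium theorems use the following two facts.

\paragraph{Fact 1.} \emph{If $pm/\log n\to\infty$, there are weights $w^*\in\mathbb R^m$ with $\|w^*\|^2\le(1+o(1))(1-n^{-p})$ and $\bias(w^*)^2=o(1/n)$.}

Let $\eps\to0$ so slowly that $m\ge4\log n/(\eps p)$ and $n^{-\eps}/\eps\to0$. Then apply Proposition~\ref{prop:weights} with $\lambda=(1+\eps)\log n$, and use \eqref{eq:phi}.

\paragraph{Fact 2.} \emph{Let $\min_b\beta_b=n^{-o(1)}$. If a non-adaptive design has $\max_r\E n_{a,r}\le(1+o(1))n\beta_a$, then $R_a\ge(1-o(1))R_a^\circ$ for every estimator.}

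Fix $\eps\in(0,1)$. Proposition~\ref{prop:profile} with $\lambda=(1-\eps)\log n$ and Theorem~\ref{thm:lower}(i) with $\eta=\eps$ give
\[
\frac1{R_a}\le\frac{1+o(1)}{(1-\eps)^3R_a^\circ}+\frac{\pi^2n^{1-\eps}}{\eps^2}.
\]
The last term is $o(1/R_a^\circ)$, because $1/R_a^\circ\ge n\beta_a=n^{1-o(1)}$. Since $\eps$ is arbitrary, the fact follows.

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Every subject has $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$ bidders, and $\ell\to\infty$. Put $m=\lfloor(\ell-1)/2\rfloor$. Admin $a$ uses \eqref{eq:est} with the weights of Fact 1, on the $B_a$ subjects where it bids. Lemma~\ref{lem:prob}(a) gives $1/e_{ir}\le(1+o(1))\ell$. Since $\ell/B_a=1/(n\beta_a)$, Lemma~\ref{lem:shuffle} gives
\[
R_a\le(1+o(1))R_a^\circ+o(1/n).
\]
The last term is negligible, because $\beta_a\le1/\ell$ implies $R_a^\circ\ge p\ell/(2n)$.

Now let $a$ use any strategy. Every subject has at least $\lfloor\ell\rfloor-1$ rival unit bidders. By Lemma~\ref{lem:prob}(b), $\E n_{a,r}\le B_a/\lfloor\ell\rfloor=(1+o(1))n\beta_a$ for all $r$. By Fact 2, the error is at least $(1-o(1))R_a^\circ$, uniformly over strategies. Applied to the proposed strategy, this gives $R_a\sim R_a^\circ$. Applied to deviations, it gives the equilibrium property.
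\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lot}]
Since $\max_a\beta_a\ge1/k$, we have $m\le k$ for large $n$.

(a) Use \eqref{eq:est} on all subjects with the weights of Fact 1. Condition on the rivals' bids and arms. Lemmas~\ref{lem:shuffle} and~\ref{lem:lot}(a) give
\[
R_a\le\frac{m+1/\beta_a}n\,\|w^*\|^2+o(1/n)\le(1+o(1))R_a^\circ .
\]
The last step uses $m\beta_a\to0$, which also gives $R_a^\circ\ge pm/(2n)$ for large $n$.

(b) By Lemma~\ref{lem:lot}(b) and Fact 2, every deviation has error at least $(1-o(1))R_a^\circ$. Combine this with (a).

(c) Each admin can deviate to the strategy in (a), so every $o(1)$-equilibrium has $R_a\le(1+o(1))R_a^\circ$. The weighted arithmetic--geometric mean inequality and \eqref{eq:capacity} then give
\[
\prod_a\Bigl(\frac{R_a}{R_a'}\Bigr)^{\beta_a}\le\sum_a\beta_a\frac{R_a}{R_a'}
\le(1+o(1))\,\frac{1-n^{-p}}n\sum_a\frac1{R_a'}\le1+o(1).\qedhere
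\]
\end{proof}

\end{document}
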